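# A Sharp Global Stability Condition for the Disturbance Observer-based Position Control of Robot Manipulators with a Limited Velocity Command

Claude

*Autonomous unpublished manuscript*

*Abstract* — This paper gives a global stability analysis of acceleration-based position control with a Disturbance Observer (DOb) when the velocity command of the position loop is limited. The nominal inertia matrix is assumed to commute with the outer-loop gains, but it need not exceed the true inertia. If the damping of the controller exceeds half the rate of change of the inertia along all admissible commands, the system is globally uniformly ultimately bounded under bounded references and loads, for any number of joints. With a projection limiter and a sufficiently high bandwidth, the limiter eventually becomes inactive. The ultimate error is then at most inversely proportional to the bandwidth, and its leading term is found exactly. For scalar gains, an ellipsoidal limiter and at least two joints, the damping threshold is exact over the models with the standard structural properties. Over the same class, commutation with the velocity gain cannot be dropped either.

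## I. INTRODUCTION

A position controller for a robot arm must cope with loads, friction and coupled dynamics that are only roughly known. Acceleration-based control (ABC) does so with two loops. A DOb estimates and cancels the lumped disturbance, and a PD controller shapes the response of the nominal plant [1]. The designer has to select the bandwidth $g$ of the DOb and a nominal inertia matrix $M_n$.

Sariyildiz, Sekiguchi, Nozaki, Ugurlu and Ohnishi [2] studied this choice on the nonlinear model. Their main result, Theorem 2, asserts uniform ultimate boundedness when $M_n$ dominates the true inertia $M(q)$. Its radius contains the actual velocity and the desired velocity and acceleration. These depend on the state that is to be bounded, so the theorem identifies neither an a priori error bound nor the admissible initial conditions.

The ABC law is a linear PID law with feedforward. Semiglobal results are available for PID tracking and disturbance rejection [3], [4] and for DOb-based control of nonlinear plants [5]. In these results the gains depend on the set of initial conditions. Zhao, Zhu and Guo [6] recently showed that, from two joints on, the standard structural properties do not guarantee global regulation by any scalar PID gains. Global regulation can be obtained by saturating the position error in the integrator [7], [8]. Global tracking results are known for PD control with model feedforward [9], [10] and for robust controllers whose gains grow with the state [11]. Global input-to-state stability under PD control is proved in [10].

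This paper limits the velocity command of the position loop and determines how large the limit may be. The controller remains globally Lipschitz and uses no model other than the constant matrix $M_n$. Three results are proved.

- *Theorem 1* replaces $M_n\ge M(q)$ by a linear matrix inequality on the derivative of $M$. If $M_n$ commutes with the velocity gain, this inequality gives global uniform ultimate boundedness of the whole state, with no further condition on the size of the gains.
- *Theorem 2* treats a projection limiter, with $M_n$ commuting with both gains. Above a bandwidth that is independent of the initial state, it gives an $O(1/g)$ error bound in terms of the reference and the load, together with the exact leading term.
- *Theorem 3* shows that the inequality is exact for scalar gains and an ellipsoidal limiter, and that commutation with the velocity gain is needed. Its models have the standard structural properties, but are not claimed to be physical serial chains.

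The saturated integral action and its potential come from [7], [8]. Bounded cross terms in Lyapunov functions are used as in [8]–[10]. The radial inertia and circular motions in *Theorem 3* adapt the example of [6]. The contributions here are the exact threshold, the global tracking bounds that hold up to it, and the role of commutation.

Section II states the model, and Section III describes the controller. Section IV contains the theorems and proofs. Section V works out a design example, and Section VI concludes.

## II. PRELIMINARIES

Consider the manipulator

$$M(q)\ddot q+C(q,\dot q)\dot q+\gamma(q)=\tau-d,\qquad q\in\mathbb R^n. \tag{1}$$

Here $M$ is of class $C^2$, $C$ is formed from its Christoffel symbols, and $\gamma$ is the gravity torque. The sum $d(t)$ of the friction and load torques is measurable and bounded. If friction depends on the state, the estimates apply along every absolutely continuous solution. The reference $q_r$ and its first two derivatives are continuous and bounded. The Euclidean norm is $|\cdot|$, and $v=\dot q$.

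The following standard properties hold for every revolute arm. A *model* means any system (1) that has them.

*Property 1:* $M$ is symmetric and $m_-I\le M(q)\le m_+I$, with $m_->0$.

*Property 2:* $C(q,x)$ is linear in $x$ and $|C(q,x)|\le\beta_C|x|$.

*Property 3:* $\gamma$ is bounded and locally Lipschitz.

*Property 4:* $\dot M=C(q,v)+C(q,v)^T$, and $N(q,x):=C(q,x)^Tx$ satisfies

$$u^TN(q,x)=\tfrac12x^T\partial_uM(q)\,x,\qquad \partial_uM:=\sum_iu_i\frac{\partial M}{\partial q_i}. \tag{2}$$

In particular, Eq. (1) can be written as $\frac{d}{dt}(Mv)=N(q,v)+\tau-\gamma-d$.

## III. ROBUST POSITION CONTROL WITH A LIMITED COMMAND

### A. Disturbance Observer

Let $M_n$ be constant, symmetric and positive definite, and let $g>0$. The torque is $\tau=M_n\ddot q^{des}+\hat\tau$, where $\hat\tau$ is the output of the filter $g/(s+g)$ driven by $\tau-M_n\ddot q$. Hence

$$\tau=M_n\ddot q^{des}+gM_n(\dot q^{des}-\dot q). \tag{3}$$

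Here $\dot q^{des}$ is a primitive of $\ddot q^{des}$. Its initial value represents the initial state of the observer and is arbitrary.

Write $\|x\|=(x^TM_nx)^{1/2}$ and $B_\rho=\{x:\|x\|\le\rho\}$. By *Properties 2* and *4*, there is $\beta>0$ such that

$$|u^TN(q,x)|\le\beta\|u\|\,\|x\|^2\quad\text{for all }q,u,x. \tag{4}$$

### B. Acceleration-based Position Controller

Let $K_D$ and $K_P$ be positive diagonal matrices, $\Lambda=K_D^{-1}K_P$ and $e=q-q_r$. The outer loop is

$$\ddot q^{des}=\ddot q_r-K_D\big(\dot e+\sigma(e)\big). \tag{5}$$

Thus $-\sigma(e)$ is the corrective velocity requested by the position loop. The controller of [2] has $\sigma(e)=\Lambda e$.

Let $\mathcal U=-\mathcal U$ be a compact convex set with $0$ in its interior. A *limiter* is an odd Lipschitz map $\sigma:\mathbb R^n\to\mathcal U$ such that

- $\sigma(e)=\Lambda e$ whenever $\Lambda e\in\mathcal U$, and
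- $e^TQ\sigma(e)\to\infty$ as $|e|\to\infty$, for some symmetric $Q>0$.

Clipping each component of $\Lambda e$ is an example.

If $M_n$ commutes with both gains, the *projection limiter* $\sigma(e)$ is defined as the maximizer in

$$\Phi(e)=\max_{u\in\mathcal U}\Big[u^TM_ne-\tfrac12u^TM_n\Lambda^{-1}u\Big]. \tag{6}$$

It is a limiter with $Q=M_n$, by Eq. (16) below. Commutation holds for a diagonal $M_n$ with arbitrary gains, and for an arbitrary $M_n$ with scalar gains. In the first case, a box $\mathcal U$ gives jointwise clipping. In the second, $\mathcal U=B_U$ gives radial scaling.

Define

$$\zeta=K_D^{-1}(\dot q_r-\dot q^{des}),\qquad D=M_n(gI+K_D),\qquad P=gM_nK_D.$$

Then Eqs. (3) and (5) become

$$\tau=M_n\ddot q_r-D\dot e-P\zeta-M_nK_D\sigma(e),\qquad \dot\zeta=\dot e+\sigma(e). \tag{7}$$

The state of the closed loop is $(e,\dot e,\zeta)$. The dynamic error of [2] is $e_D=\dot q-\dot q^{des}=\dot e+K_D\zeta$.

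## IV. GLOBAL STABILITY ANALYSIS

The analysis rests on the inequality

$$\tfrac12\,\partial_uM(q)\le\theta\,M_n(gI+K_D)\qquad\text{for all }q\in\mathbb R^n,\ u\in\mathcal U. \tag{8}$$

**Theorem 1:** Let $M_n$ commute with $K_D$, let $\sigma$ be a limiter, and let Eq. (8) hold with $0\le\theta<1$. Then all solutions exist for all positive time and are globally uniformly ultimately bounded. That is, there is $\Gamma$ such that $|(e,\dot e,\zeta)|\le\Gamma$ after a time that is uniform over bounded sets of initial states. The radius $\Gamma$ depends only on the controller, on $\theta$ and $m_\pm$, and on the bounds for $\gamma$, $d$ and the reference.

**Proof:** By commutation, $D$ and $P$ are symmetric and positive definite. With $z=\zeta+q_r$, the closed loop is

$$M\dot v+Cv=-Dv-Pz+b,\qquad \dot z=v+\sigma, \tag{9}$$

where $b=M_n\ddot q_r+D\dot q_r+Pq_r-M_nK_D\sigma-\gamma-d$ is bounded independently of the state.

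Let $\mathcal U$ contain the Euclidean ball of radius $u_->0$ and lie in that of radius $u_+$. Choose $\kappa>1$ with $\kappa\theta<1$. Put $a=(1-\kappa\theta)\lambda_{\min}(D)$ and $\varepsilon=a/(2m_+|P|)$. Let $X$ be the Euclidean projection of $\varepsilon Pz$ onto $\kappa\mathcal U$, and take

$$W=\tfrac12v^TMv+\tfrac12z^TPz+X^TMv.$$

Since $X$ is bounded, $W$ lies between two positive definite quadratic forms in $(v,z)$, up to additive constants. The projection is 1-Lipschitz, so $W$ is absolutely continuous along solutions. Almost everywhere, *Property 4* gives

$$\dot W=-v^TDv+X^TN(q,v)+\dot X^TMv+(\sigma-X)^TPz+v^Tb+X^T(b-Dv). \tag{10}$$

Eqs. (2) and (8) give $X^TN\le\kappa\theta\,v^TDv$. Also $|\dot X|\le\varepsilon|P|(|v|+u_+)$. The first three terms of Eq. (10) therefore sum to at most $-\frac a2|v|^2+\frac a2u_+|v|$.

For each $u\in\kappa\mathcal U$, the projection inequality yields

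$$\varepsilon(u-X)^TPz\le(u-X)^TX\le|u|^2/4.$$

When $z\ne0$, convexity allows the choice $u=\sigma+(\kappa-1)u_-Pz/|Pz|$. Hence, for all $z$,

$$(\sigma-X)^TPz\le-(\kappa-1)u_-|Pz|+\frac{\kappa^2u_+^2}{4\varepsilon}. \tag{11}$$

The remaining terms of Eq. (10) grow at most linearly in $|v|$. Thus $\dot W\le-c_1(|v|^2+|z|)+c_2$ with $c_1>0$. It follows that $(v,z)$ is uniformly bounded and uniformly ultimately bounded, and so is $(\dot e,\zeta)$. In particular, no solution escapes in finite time.

Finally, $y=e-\zeta$ satisfies $\dot y=-\sigma(e)$, so it grows at most linearly while $\zeta$ approaches its ultimate bound. Afterwards,

$$\frac{d}{dt}\big(\tfrac12y^TQy\big)=-e^TQ\sigma(e)+\zeta^TQ\sigma(e)\le-1$$

whenever $|y|$ exceeds a fixed constant. Hence $y$ and $e$ are uniformly ultimately bounded. Q.E.D.

*Theorem 1* does not say that the error is small. To quantify it, evaluate the lumped disturbance on the reference:

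$$\psi(t)=\big(M(q_r)-M_n\big)\ddot q_r+C(q_r,\dot q_r)\dot q_r+\gamma(q_r)+d(t),\qquad \Psi=\inf_{\psi_0\in\mathbb R^n}\limsup_{t\to\infty}|\psi(t)-\psi_0|. \tag{12}$$

Let $h$ be the diagonal impulse response of $s(s^2I+K_Ds+K_P)^{-1}$. The main theorem is as follows.

**Theorem 2:** Let $M_n$ commute with $K_D$ and $K_P$. Fix $0\le\theta<1$, $\rho>0$ and $U_1>0$. There are constants $g_0$ and $c$, independent of $g$, $\mathcal U$ and the initial state, with the following property. Suppose that $g\ge g_0$, that $B_\rho\subset\mathcal U\subset B_{U_1g}$, that Eq. (8) holds, and that $\sigma$ is the projection limiter. Then every solution has $\sigma(e)=\Lambda e$ after a finite time, and

$$\limsup_{t\to\infty}\big(|e|+|\dot e|\big)\le\frac{c\Psi}{g},\qquad \limsup_{t\to\infty}|e_D|\le\frac cg\limsup_{t\to\infty}|\psi|, \tag{13}$$

$$\limsup_{t\to\infty}\Big|e+\frac1g\,h*(M_n^{-1}\psi)\Big|\le\frac{c\Psi}{g^2}. \tag{14}$$

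The constants depend on the reference and the load only through their bounds.

**Proof:** Multiply positions by $M_n^{1/2}$ and torques by $M_n^{-1/2}$. This preserves the gains, *Properties 1–4* and Eq. (8), so we may assume $M_n=I$. Write $K=K_D$. Let $k_\pm$ and $\lambda_\pm$ be the extreme eigenvalues of $K$ and $\Lambda$. The letter $c$ denotes constants of the kind allowed in the statement.

*Step 1: The limiter.* The function $\Phi$ is the convex conjugate of a $(1/\lambda_+)$-strongly convex function. Hence $\nabla\Phi=\sigma$, and $\sigma$ is $\lambda_+$-Lipschitz. The optimality condition in Eq. (6), tested at $u=0$, gives $\sigma^Te\ge\sigma^T\Lambda^{-1}\sigma$. Therefore

$$\frac{|\sigma(e)|^2}{2\lambda_+}\le\Phi(e)\le\frac{\lambda_+}{2}|e|^2. \tag{15}$$

Inserting $u=\min(\rho,\lambda_-|e|)\,e/|e|$ into Eq. (6) gives

$$|e|\,|\sigma(e)|\ge e^T\sigma(e)\ge\Phi(e)\ge\tfrac12|e|\min(\rho,\lambda_-|e|). \tag{16}$$

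In particular, $\min(|e|,1)\le c|\sigma(e)|$. Below, $\sigma$ without an argument means $\sigma(e)$.

*Step 2: The error dynamics.* Fix $\psi_0$ with $|\psi_0|\le\sup|\psi|$. This restriction does not change the infimum in Eq. (12). Put

$$\tilde\psi=\psi-\psi_0,\qquad \Psi_0=\limsup|\tilde\psi|,\qquad \nu=\dot e,\qquad \eta=\zeta+(gK)^{-1}\psi_0,\qquad y=e-\eta.$$

Eqs. (1) and (7) give

$$M\dot\nu+C(q,v)\nu=F:=-g(\nu+K\eta)-\tilde\psi+\delta,\qquad \dot\eta=\nu+\sigma,\qquad \dot y=-\sigma, \tag{17}$$

where

$$-\delta=K(\nu+\sigma)+C(q,\nu)\dot q_r+[M(q)-M(q_r)]\ddot q_r+[C(q,\dot q_r)-C(q_r,\dot q_r)]\dot q_r+[\gamma(q)-\gamma(q_r)].$$

Each bracket is bounded, and is $O(|e|)$ for $|e|\le1$ because $q_r$ is bounded. By Step 1, $|\delta|\le c(|\nu|+|\sigma|)$. *Property 4* gives

$$\frac{d}{dt}\big(\tfrac12\nu^TM\nu\big)=\nu^TF,\qquad \frac{d}{dt}(M\nu)=F+N(q,\nu)+C(q,\dot q_r)^T\nu. \tag{18}$$

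*Step 3: The Lyapunov function.* Let $X$ now be the projection of $\eta$ onto $B_g$, and let $L=\max(\lambda_+,2U_1)$. Then

$$X^TK\eta\ge k_-|X|^2,\qquad |\sigma(e)-\sigma(y)|\le\min(\lambda_+|\eta|,2U_1g)\le L|X|. \tag{19}$$

Choose $0<\varepsilon\le1$ with $\varepsilon\big(\beta+\frac1{2k_-}\big)\le\frac{1-\theta}2$ and $\varepsilon L^2\le\frac{k_-}2$. Set $Y=\sigma+\varepsilon X$, $Z^2=|\nu|^2+|\sigma|^2+|X|^2$, and

$$V=\tfrac12\nu^TM\nu+Y^TM\nu+g\Big[\tfrac12\eta^TK\eta+\Phi(e)+\varepsilon^2\Phi(y)\Big]. \tag{20}$$

Since $|Y^TM\nu|\le\frac14\nu^TM\nu+2m_+(|\sigma|^2+|\eta|^2)$, Eq. (15) shows that for large $g_0$,

$$V\ge\tfrac14\nu^TM\nu+\tfrac g2\Big[\tfrac12\eta^TK\eta+\Phi(e)\Big]. \tag{21}$$

Differentiate Eq. (20) using Eqs. (17) and (18). The terms $g(\nu+\sigma)^TK\eta$ and $g\sigma^T\nu$ cancel, and almost everywhere

$$\begin{aligned}\dot V={}&-g\big[|\nu|^2+\varepsilon X^T\nu+\varepsilon X^TK\eta+\varepsilon^2\sigma(y)^T\sigma\big]+Y^TN(q,\nu)\\&+(\nu+Y)^T(\delta-\tilde\psi)+Y^TC(q,\dot q_r)^T\nu+\dot Y^TM\nu.\end{aligned} \tag{22}$$

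Since $|\dot Y|\le\lambda_+|\nu|+|\nu|+|\sigma|$, the second line is at most $cZ^2+cZ|\tilde\psi|$. For the first line, Eqs. (4), (8) and (19) and Young's inequality give

$$Y^TN(q,\nu)\le[\theta(g+k_+)+\varepsilon\beta g]\,|\nu|^2,$$

$$|X^T\nu|\le\frac{k_-}2|X|^2+\frac{|\nu|^2}{2k_-},\qquad \sigma(y)^T\sigma\ge\tfrac12|\sigma|^2-\tfrac12L^2|X|^2.$$

By the choice of $\varepsilon$,

$$\dot V\le-g\Big[\frac{1-\theta}2|\nu|^2+\frac{\varepsilon^2}2|\sigma|^2+\frac{\varepsilon k_-}4|X|^2\Big]+cZ^2+cZ|\tilde\psi|.$$

For large $g_0$, this is at most $-gZ^2/c+c|\tilde\psi|^2/g$.

If $Z\le\rho/4<g$, then $X=\eta$, and Eq. (16) gives $|e|\le2|\sigma|/\lambda_-$. In that case $V\le cgZ^2$. Otherwise $gZ^2\ge g\rho^2/16$. Consequently, for some $\alpha>0$ independent of $g$ and $\mathcal U$, the inequality

$$\dot V\le-\alpha\min(V,g)+c|\tilde\psi|^2/g \tag{23}$$

holds on the whole state space.

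*Step 4: The ultimate bound.* For large $g_0$, the last term of Eq. (23) is at most $\alpha g/2$. So $V\le\max(V(0),g)$ at all times, $V\le g$ after a finite time, and $\limsup V\le c\Psi_0^2/g$. Eqs. (16) and (21) then give

$$\limsup(|e|+|\eta|)\le c\Psi_0/g.$$

For large $g_0$, this places $\Lambda e$ in $B_\rho$ eventually, so the limiter becomes inactive. Next, Eq. (18) gives

$$\frac{d}{dt}\big(\tfrac12\nu^TM\nu\big)\le-(g-c)|\nu|^2+|\nu|\big(gk_+|\eta|+|\tilde\psi|+c|\sigma|\big).$$

With *Property 1*, this yields $\limsup|\nu|\le c\Psi_0/g$. Taking the infimum over $\psi_0$ proves the first bound in Eq. (13). Taking $\psi_0=0$ proves the second.

*Step 5: The leading term.* Put $w=\nu+K\eta$. Once the limiter is inactive, $\ddot e+K\dot e+K_Pe=\dot w$. Hence $e-h*w\to0$. By Eqs. (17) and (18),

$$gw=-\tilde\psi+\big[\delta+C(q,v)^T\nu\big]-\frac{d}{dt}(M\nu).$$

By Step 4, the norms of the bracket and of $M\nu$ have upper limits at most $c\Psi_0/g$. Both $h$ and $\dot h$ decay exponentially. Convolving with $h$ and integrating the last term by parts therefore gives

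$$\limsup|ge+h*\tilde\psi|\le c\Psi_0/g.$$

Since $\int_0^\infty h\,dt=0$, we have $h*\psi_0\to0$. Take the infimum over $\psi_0$ and return to the original coordinates, noting that $h$ commutes with $M_n^{1/2}$. This gives Eq. (14). Q.E.D.

**Remark 1:** For fixed $\mathcal U$ and $\theta>0$, Eq. (8) holds for all large $g$. Thus any positive definite $M_n$ that commutes with the gains is admissible, however small it is compared with $M(q)$. If the reference comes to rest and the load converges, then $\Psi=0$. The regulation conclusion of [2, Theorem 3] then holds from every initial state.

**Remark 2:** The order $1/g$ cannot be improved. Take a constant reference and loads with $|d|\le d_0$. By Eq. (14), the worst-case value of $\limsup|e_i|$ is

$$\frac{d_0}{g}\,\big|\mathrm{row}_i(M_n^{-1})\big|\int_0^\infty|h_{ii}|\,dt+O(g^{-2}).$$

For the lower bound, let $d$ be parallel to that row and follow the time-reversed sign of $h_{ii}$ on longer and longer intervals.

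*Theorem 2* also gives a state-independent error bound for the original controller of [2].

**Corollary 1:** Let $M_n$ commute with both gains, let $\sigma(e)=\Lambda e$, and fix $0<\theta<1$. For all sufficiently large $g$, every solution satisfies either Eqs. (13) and (14) or $\limsup\|\Lambda e\|\ge\theta g/\beta$. There is $c_0>0$, independent of $g$, such that Eqs. (13) and (14) hold whenever $|(e,\dot e,\zeta)(0)|\le c_0g$.

**Proof:** The function $E_0=1+v^TMv+|e|^2+|\zeta|^2$ satisfies $\dot E_0\le c(g)E_0$, so solutions exist for all positive time. The set $\mathcal U=B_{\theta g/\beta}$ satisfies Eq. (8). A solution with $\limsup\|\Lambda e\|<\theta g/\beta$ eventually solves the limited system, and *Theorem 2* applies to it.

For the last claim, start the limited system at the given state and take $\psi_0=0$. Then $V(0)\le cc_0^2g^3$. Step 4 and Eqs. (15) and (21) give $\|\sigma\|^2\le c\max(c_0^2g^2,1)$ at all times. For small $c_0$ and large $g$, the maximizer in Eq. (6) thus stays in the interior of $\mathcal U$. It therefore equals $\Lambda e$, and the two systems have the same solution. Q.E.D.

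It remains to ask whether the hypotheses of *Theorem 1* can be relaxed. Periodic solutions of arbitrarily large amplitude rule out an ultimate bound, and the next theorem constructs them.

**Theorem 3:** Let $n\ge2$, $q_r=0$ and $\gamma=0$, and let $g>0$ and $M_n>0$ be arbitrary. In (a) and (b), let $K_D=kI$, $K_P=k\lambda I$ and $d=0$, and use the projection limiter with $\mathcal U=B_U$.

(a) For every $\theta\ge1$, some smooth model satisfies Eq. (8) and has periodic solutions with arbitrarily large position error. If $\theta>1$, it can be chosen with $\frac12M_n\le M(q)\le M_n$.

(b) Let $n\ge3$ and $\theta>1$. For every sufficiently large $R$, there is a smooth model, $2\pi$-periodic in each joint, that satisfies Eq. (8) and $\frac12M_n\le M(q)\le M_n$, and has a periodic solution with $\|e\|\equiv R$.

(c) Suppose that $M_n$ does not commute with $K_D$, and let $\sigma$ be any limiter. There are smooth models, with arbitrarily small first derivatives of $M$, that have periodic solutions of arbitrarily large amplitude under a uniformly bounded family of loads.

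**Proof:** (a) Normalize $M_n=I$ as before. Take $M=m(|q|)I$, and identify a plane through the origin with $\mathbb C$. For $\lambda R\ge U$, try

$$q=R\exp(i\Omega t),\qquad \sigma=U\exp(i\Omega t),\qquad \zeta=(R-iU/\Omega)\exp(i\Omega t).$$

Then $\dot\zeta=\dot q+\sigma$, and Eq. (7) gives

$$\tau=\Big[-kU-gkR+i\Big(\frac{gkU}{\Omega}-(g+k)\Omega R\Big)\Big]\exp(i\Omega t).$$

The plant requires

$$\tau=\frac{d}{dt}(mv)-\tfrac12|v|^2\nabla m=-\Omega^2R\big[m(R)+\tfrac12Rm'(R)\big]\exp(i\Omega t).$$

The two expressions agree exactly when $\Omega^2R=gkU/(g+k)$ and

$$m(R)+\tfrac12Rm'(R)=m_*+\beta_*R,\qquad m_*=1+\frac kg,\qquad \beta_*=\frac{g+k}{U}. \tag{24}$$

Let $m(r)=m_0+\frac14\cos(8\theta\beta_*r)$. Then $M$ is smooth on $\mathbb R^n$ and $|m'|\le2\theta\beta_*$, which is Eq. (8).

If $\theta=1$, choose $m_0=m_*$. Eq. (24) then holds whenever $\sin(8\beta_*R)=-1$. If $\theta>1$, choose $m_0=\frac34$. Divided by $R$, the difference between the two sides of Eq. (24) is

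$$-\beta_*[\theta\sin(8\theta\beta_*R)+1]+O(1/R).$$

It changes sign at arbitrarily large $R$. In both cases, Eq. (24) has an unbounded set of roots.

(b) In normalized coordinates, the period lattice is $\mathcal L=2\pi M_n^{1/2}\mathbb Z^n$. Since $n\ge3$ and $\mathcal L$ is countable, some plane through the origin contains no nonzero lattice vector. Consider the circle of radius $R$ in this plane. Its lattice translates are disjoint, and by compactness their mutual distances have a positive lower bound.

By the calculation in (a), it suffices to construct $M=m(q)I$ such that, on the circle,

$$m=\tfrac34,\qquad \nabla m=2b_R\,q/R,\qquad b_R=\beta_*+(m_*-\tfrac34)/R.$$

For large $R$, we have $b_R\le\sqrt\theta\,\beta_*$.

Choose a smooth compactly supported $\chi$ on $\mathbb R^{n-1}$ with $\chi(x)=x_1$ near $0$ and $|\nabla\chi|\le\sqrt\theta$. One such function is $x_1f(\epsilon\ln|x|)$, where $f$ decreases smoothly from $1$ to $0$ on a bounded interval and $\epsilon$ is small.

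Let $\Pi$ be the orthogonal projection onto the plane. The map $x(q)=(|\Pi q|-R,\ q-\Pi q)$ is 1-Lipschitz and is smooth near the circle. For small $\ell>0$, add all lattice translates of $2b_R\ell\chi(x(q)/\ell)$ to $\frac34$. Their supports are disjoint. The resulting $m$ is periodic, lies in $[\frac12,1]$, and has the required value and gradient on the circle. It also satisfies $|\nabla m|\le2\theta\beta_*$.

(c) Work in the original coordinates. As $P$ is not symmetric, there are indices with $P_{ij}>P_{ji}$. With coordinate vectors $\mathbf e_i,\mathbf e_j$, put

$$\Omega=\frac{P_{ij}-P_{ji}}{D_{ii}+D_{jj}}>0,\qquad p(t)=\mathbf e_i\cos\Omega t+\mathbf e_j\sin\Omega t,\qquad f=-D\dot p-Pp.$$

The mean of $f^T\dot p$ is $\frac12\Omega(P_{ij}-P_{ji})-\frac12\Omega^2(D_{ii}+D_{jj})=0$. Hence there is a positive smooth periodic function $\mu(t)$ with $\frac12\Omega^2\dot\mu=f^T\dot p$. The vector

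$$G=2\Omega^{-2}\Big[\frac{d}{dt}(\mu\dot p)-f\Big]$$

satisfies $G^T\dot p=\dot\mu$, so $\mu$ and $G$ are compatible as a value and a gradient along the circle. Extend $\ln\mu$ linearly in the normal directions, with slope the normal part of $G/\mu$, and multiply by a cutoff. Exponentiating gives a smooth $\hat m>0$ with $\hat m(p)=\mu$ and $\nabla\hat m(p)=G$. It equals $1$ outside a compact subset of $\{\frac12<|q|<2\}$.

Define $M(q)=\prod_{l\ge l_0}\hat m(4^{-l}q)\,I$. At most one factor differs from $1$ at each point. So *Property 1* holds, and the first derivatives of $M$ are $O(4^{-l_0})$. For $R=4^l$ with $l\ge l_0$, the motion $q=Rp$ satisfies

$$\frac{d}{dt}(Mv)-N(q,v)=R\Big[\frac{d}{dt}(\mu\dot p)-\tfrac12\Omega^2G\Big]=Rf=-Dv-Pq.$$

Since $\sigma$ is odd, $\sigma(Rp(t))$ has mean zero. It therefore has a periodic primitive $\xi$ that is bounded independently of $R$. With $\zeta=q+\xi$ and the uniformly bounded load $d=-P\xi-M_nK_D\sigma(q)$, Eqs. (1) and (7) hold. Q.E.D.

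**Remark 3:** Take $n\ge2$, scalar gains and the projection limiter on $B_U$. By *Theorems 1* and *3(a)*, the closed loop is globally uniformly ultimately bounded for every model satisfying Eq. (4) **if and only if**

$$\beta U<g+k. \tag{25}$$

**Remark 4:** Without a limiter, $U$ is replaced by $\lambda R$, and the right-hand side of Eq. (24) is constant. Then $m(r)=\frac34+\frac14\cos r$ gives arbitrarily large periodic solutions for all positive scalar gains and every bandwidth. This is essentially the example of [6]. Since $M(q)\le M_n$ here, Theorem 2 of [2] cannot hold globally under *Properties 1–4* unless the controller is changed.

## V. DESIGN EXAMPLE

For fixed gains, Eq. (8) is linear in $M_n$. Velocity noise enters the torque directly through $D$. If its components are uncorrelated and of equal variance, the resulting torque variance is proportional to $\operatorname{tr}D^2$. Minimizing this quantity subject to Eq. (8) is a convex problem.

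Consider the planar two-link arm with

$$M(q)=M_0+b\cos q_2\,E,\qquad E=\begin{bmatrix}2&1\\1&0\end{bmatrix},\qquad b>0,$$

where $M_0$ is constant. Use scalar gains and the limits $|u_1|\le\bar u_1$, $|u_2|\le\bar u_2$. Eq. (8) holds for some $\theta<1$ exactly when

$$S:=\frac{2(g+k)}{b\,\bar u_2}M_n>\pm E. \tag{26}$$

Neither $M_0$ nor $\bar u_1$ appears in this condition.

In an eigenbasis of $E$, each diagonal entry of $S$ must exceed the modulus of the corresponding eigenvalue. The infimum of $\operatorname{tr}S^2$ is therefore $\operatorname{tr}E^2=6$. It is approached at

$$S=(E^2)^{1/2}=\frac1{\sqrt2}\begin{bmatrix}3&1\\1&1\end{bmatrix}.$$

A diagonal $S=\operatorname{diag}(x,y)$ must satisfy $x>2$ and $(x-2)y>1$. Hence

$$\operatorname{tr}S^2>\min_{x>2}\big[x^2+(x-2)^{-2}\big]\approx9.33.$$

Thus a full nominal inertia matrix meets the condition of *Theorem 1* with over a third less direct noise variance than any diagonal one. This agrees with the benefit of off-diagonal entries reported in [2]. For a particular arm such as this one, Eq. (26) is only claimed to be sufficient.

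## VI. CONCLUSION

With a limited velocity command and commuting gains, global boundedness of the ABC system follows from a comparison between the controller's damping and the rate of change of the inertia. No ordering of the nominal and true inertias is needed. With the projection limiter and a high bandwidth, every motion eventually obeys the original linear control law, and its error has the leading term in Eq. (14).

For scalar gains and ellipsoidal limits, Eq. (25) is the exact threshold over the standard model class. The exact threshold of an individual arm, and the effects of sampling and velocity filtering, are not treated here.
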